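# Sharp Restricted Isometry Thresholds for Learnable Regularizers in Nonconvex Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learnable descent algorithm (LDA) of Chen, Liu, Ye and Zhang finds Clarke stationary points of a data fidelity term plus a learned regularizer. We ask when one regularizer can make the true image the only stationary point, for every image in a given set and every sensing matrix with restricted isometry constant $\delta$ on that set. For finite sets, we show that the threshold is determined by closed polygons whose sides lie in null directions of the matrices. The best constant valid for all sets of $N\ge3$ images is exactly $N/(3N-4)$, and the best constant valid for all closed sets is exactly $1/3$. For $s$-sparse vectors the threshold lies between $1/\sqrt2$ and $1/\sqrt2+1/(90s^2)$, so no regularizer, convex or not, improves asymptotically on the constant of $l_1$ minimization. Below the thresholds we establish, the regularizer can be taken smooth, its stationary points are stable under noise, and LDA converges linearly from every initial point.

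## 1 Introduction

A variational reconstruction model has two parts. The data fidelity describes the measuring device, and the regularizer describes the images. A good regularizer should therefore remain good when the device changes. The $l_1$ norm is the standard example: it recovers sparse vectors from every matrix with a small enough restricted isometry constant.

Learned regularizers can describe far more complicated sets of images. They are usually nonconvex, so an algorithm can only be expected to find a stationary point. They are also usually trained together with one sensing matrix.

### 1.1 Background of the learnable descent algorithm

Let $\hat x\in\mathbb R^n$ be an image and let $b=A\hat x+e$ be its data. For compressed sensing, Chen, Liu, Ye and Zhang [7] minimize

$$\phi(x)=f(x)+\lambda r(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,\qquad r(x)=\sum_{i=1}^m\|g_i(x)\|,\tag{1}$$

where $g=(g_1,\dots,g_m)$ is a smooth learned feature map and $\lambda=1$. Let $r_\varepsilon$ be obtained by replacing $\|g_i\|$ with $\|g_i\|^2/(2\varepsilon)$ where $\|g_i\|\le\varepsilon$, and with $\|g_i\|-\varepsilon/2$ elsewhere. One iteration of LDA computes

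$$z=x_k-\alpha_k\nabla f(x_k),\qquad u=z-\tau_k\nabla r_{\varepsilon_k}(z),\qquad v=z-\alpha_k\nabla r_{\varepsilon_k}(x_k).\tag{2}$$

The next iterate is whichever of $u,v$ has the smaller value of $f+r_{\varepsilon_k}$. The parameter $\varepsilon_k\le\varepsilon_0$ is reduced adaptively. It is proved in [7] that the accumulation points of a specified subsequence are Clarke stationary. That analysis does not relate these points to $\hat x$.

### 1.2 Our goal and approach

We ask how far a single regularizer can go in making stationarity imply recovery. Fix a closed set $\Sigma\subset\mathbb R^n$ of at least two images. Consider all matrices with the restricted isometry property (RIP)

$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2\qquad\text{for all }v\in\Sigma-\Sigma.\tag{3}$$

Let $\delta^*(\Sigma)$ be the supremum of the constants for which one regularizer serves all these matrices; Section 3 gives the precise definition. We obtain three results.

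- *Characterization.* For finite $\Sigma$, such as a training set, $\delta^*(\Sigma)$ is the value of $\delta$ at which certain closed polygons, called cycles, first appear (Theorem 3.5).
- *Sharp constants.* The minimum of $\delta^*$ over sets of $N\ge3$ images is $N/(3N-4)$. Its infimum over closed sets, in all dimensions, is $1/3$. If the regularizer may depend on the matrix, every $\delta<1$ is allowed (Theorem 4.3).
- *Limits of learning.* For sparse vectors, $\delta^*$ tends to the $l_1$ constant $1/\sqrt2$ as the sparsity grows (Theorem 4.4). The explicit upper bounds hold for all nonnegative lower semicontinuous regularizers with coercive objectives, and failure is witnessed by a spurious local minimizer (Theorem 4.5).

All three come from studying a point that moves toward a changing target in $\Sigma$. A successful regularizer cannot increase along this motion while the direction is invisible to some admissible matrix. This rules out closed orbits. Conversely, when closed orbits are absent in a quantitative sense, we construct a regularizer from the value function of a control problem.

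### 1.3 Notations and organization

We write $\|\cdot\|$ for the Euclidean and operator norms, $d(x)=\operatorname{dist}(x,\Sigma)$, and $P_h$ for the orthogonal projection onto $h^\perp$. The restriction of $x$ to an index set $S$ is $x_S$.

Section 2 reviews related work. Section 3 constructs the regularizer and characterizes the threshold. Section 4 evaluates the threshold for several image models, and Section 5 concludes.

## 2 Related Work

### 2.1 Recovery by global minimization

If global minimization is available, the lower inequality in (3) suffices for stable recovery on general sets [4]. For $s$-sparse vectors, Cai and Zhang [5] proved that $l_1$ minimization succeeds when $\delta<1/\sqrt2$. Davies and Gribonval [9] had shown that this constant cannot be increased for $l_1$, using projections with a one-dimensional kernel. We use matrices of the same kind.

Traonmilin, Gribonval and Vaiter [15] asked which regularizer is best for a given model. They proved that the $l_1$ and nuclear norms are optimal among coercive continuous convex functions, for criteria derived from RIP guarantees. Our upper bounds need neither convexity nor continuity.

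### 2.2 Recovery by local methods

Projected gradient methods recover structured signals under RIP conditions [2, 14], and the constant $1/3$ appears for sparse vectors in [10]. These results concern a particular iteration and do not exclude spurious stationary points.

Stationary points and local minimizers have been analyzed for particular penalties. Loh and Wainwright [11] treat separable nonconvex penalties. Carlsson, Gerosa and Olsson [6] treat the quadratic envelope of the sparsity constraint. They obtain a unique local minimizer for matrices with normalized columns and squared lower isometry bound above $1/2$, under mild further conditions. The variance in our Lemma 4.1, minimized over the weights, is such an envelope. Sharp RIP thresholds are known for factored low-rank objectives [12, 17]. In these works the objective is prescribed. To our knowledge, the best threshold over all regularizers has not been determined before.

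### 2.3 Potentials and cycles

The principle that a potential exists when cycles are absent goes back to Rockafellar [13], Afriat [1] and Conley [8]. The function (8) below is an available storage in the sense of Willems [16]. We smooth it by a Moreau envelope, whose properties for weakly convex functions are recalled in [3].

## 3 Exact Regularizers and Threshold Analysis

We keep the assumptions of [7]. Its Assumption (A1), Lipschitz continuity of $\nabla f$, is automatic in (1). The other two are as follows.

- **(A2)** The map $g$ is differentiable, and $\nabla g$ is bounded and Lipschitz continuous.
- **(A3)** The function $\phi$ is coercive.

**Definition 3.1 (Exact regularizer).** A regularizer $r$ as in (1) that satisfies (A2) is *exact* on a family $\mathcal A$ of matrices if the following holds. For all $A\in\mathcal A$, $\hat x\in\Sigma$ and $\lambda\in(0,1]$, the function $\phi$ with $b=A\hat x$ satisfies (A3) and has $\hat x$ as its only Clarke stationary point.

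**Definition 3.2 (Threshold).** Let $\mathcal A(\delta,B)$ consist of the matrices, with any number of rows, that satisfy (3) and $\|A\|\le B$. The threshold $\delta^*(\Sigma)$ is the supremum of those $\delta\in[0,1)$ such that, for every $B\ge1$, some regularizer is exact on $\mathcal A(\delta,B)$.

**Remarks.** If $\Sigma-\Sigma$ spans $\mathbb R^n$, then (3) already bounds $\|A\|$. The range of $\lambda$ allows the user to lower the regularization weight. Theorem 4.5 shows that our explicit constants are unchanged if only $\lambda=1$ is required.

### 3.1 Paths and Cycles

A *path* consists of a *target* $y:[0,T)\to\Sigma$, which is a step function with finitely many steps, and a continuous solution $x:[0,T]\to\mathbb R^n$ of

$$\dot x=y-x.$$

Its *residual* is $h=x-y$. A step of length $\tau$ with target $y_j$ acts by the homothety $p\mapsto y_j+e^{-\tau}(p-y_j)$. Thus two paths with the same target satisfy

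$$x(t)-\tilde x(t)=e^{-t}\big(x(0)-\tilde x(0)\big).\tag{4}$$

A path starting in $\operatorname{conv}\Sigma$ stays there. For $T>0$, each target has a unique *closed* path, meaning one with $x(T)=x(0)$. It lies in the convex hull of the values of the target.

**Definition 3.3 (Cycle).** A *$\delta$-cycle* is a closed path such that, on each step, the residual is nonzero and belongs to the kernel of some matrix satisfying (3). We write $\delta_{\rm cyc}(\Sigma)$ for the infimum of those $\delta<1$ that admit a $\delta$-cycle, and set $\delta_{\rm cyc}(\Sigma)=1$ if there are none.

Each side of a cycle therefore heads toward an image, through points that some admissible matrix cannot distinguish from that image.

For a nonempty family $\mathcal A$ with norms at most $B$, where $B\ge1$, put

$$q(h)=\inf_{A\in\mathcal A}\|Ah\|^2.$$

The function $\sqrt q$ is $B$-Lipschitz. If $\mathcal A=\mathcal A(\delta,B)$, then comparing $x$ with a nearest point of $\Sigma$ gives

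$$\sqrt{q(x-y)}\ \ge\ \sqrt{1-\delta}\,\|x-y\|-(1+B)\,d(x)\qquad(y\in\Sigma).\tag{5}$$

We say that $\mathcal A$ satisfies the *gain condition* with constant $a\in(0,1]$ if

$$a\int_0^T\|h\|^2\,dt\le\int_0^Tq(h)\,dt\qquad\text{for every path with }x(0)\in\Sigma.\tag{6}$$

### 3.2 Construction of the Regularizer

We first turn the integral condition (6) into a pointwise inequality.

**Lemma 3.1.** *Suppose that (6) holds. There is a function $W$ with $3B^2$-Lipschitz gradient such that $0\le W\le B^2d^2$ and*

$$\langle\nabla W(\hat x+h),h\rangle\ \ge\ \frac a8\|h\|^2-2\|Ah\|^2\qquad(\hat x\in\Sigma,\ h\in\mathbb R^n,\ A\in\mathcal A).\tag{7}$$

*Proof.* Put $\ell(h)=\frac a4\|h\|^2-q(h)$ and

$$R(p)=\sup\Big\{\int_0^T\ell(h)\,dt\ :\ \text{paths with }x(0)=p\text{ and }T\ge0\Big\}.\tag{8}$$

Taking $T=0$ shows that $R\ge0$. Given a path from $p$, let $h^0$ be the residual of the path with the same target that starts at a point of $\Sigma$ nearest to $p$. By (4), $\|h-h^0\|=e^{-t}d(p)$. Hence

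$$\ell(h)\le\tfrac12\big(a\|h^0\|^2-q(h^0)\big)+\big(\tfrac a2+B^2\big)e^{-2t}d(p)^2.$$

Integration and (6) give $R\le B^2d^2$.

The function $\ell+B^2\|\cdot\|^2$ is a supremum of convex quadratics. For a fixed target, $h(t)-e^{-t}p$ does not depend on $p$. Since $\int_0^Te^{-2t}dt\le\frac12$, it follows that $R+\frac{B^2}2\|\cdot\|^2$ is convex. In particular, each $\xi\in\partial R(p)$ satisfies

$$R(p')\ge R(p)+\langle\xi,p'-p\rangle-\tfrac{B^2}2\|p'-p\|^2\qquad\text{for all }p'.$$

Let $p=\hat x+h$. Using the target $\hat x$ for time $t$ and then an arbitrary target, we get

$$R(p)\ge\int_0^t\ell(e^{-\tau}h)\,d\tau+R\big(p-(1-e^{-t})h\big).$$

Combine the last two inequalities, divide by $t$ and let $t\downarrow0$. This yields

$$\langle\xi,h\rangle\ge\ell(h)\qquad\text{for all }\xi\in\partial R(\hat x+h).\tag{9}$$

Now define the Moreau envelope $W(x)=\min_z\{R(x-z)+\frac32B^2\|z\|^2\}$, so that $0\le W\le R$. We use the following standard fact [3]. If $R+\frac\rho2\|\cdot\|^2$ is convex and $\Lambda\ge2\rho$, then the envelope with penalty $\frac\Lambda2\|z\|^2$ has a unique minimizer $z$. Its gradient is $\Lambda z\in\partial R(x-z)$ and is $\Lambda$-Lipschitz.

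At $x=\hat x+h$, inequality (9) applied to $h-z$ gives

$$\begin{aligned}\langle\nabla W(x),h\rangle&\ge3B^2\|z\|^2+\ell(h-z)\\&\ge\tfrac a8\|h\|^2-2\|Ah\|^2+\big(3B^2-\tfrac a4-2B^2\big)\|z\|^2.\end{aligned}$$

The last coefficient is positive, which proves (7). ∎

We now put $W$ into the form required by LDA. Choose any $c\ge\varepsilon_0>0$ and use the single positive feature

$$r=g=\sqrt{c^2+cW/2}.\tag{10}$$

**Theorem 3.2.** *Suppose that (6) holds, and let $r$ be given by (10). For all $A\in\mathcal A$ and $\hat x\in\Sigma$, the following statements hold.*

1. *The regularizer $r$ is exact on $\mathcal A$.*
2. *If $b=A\hat x+e$ and $\lambda\in(0,1]$, every stationary point $x$ of $\phi$ satisfies*
$$\|x-\hat x\|\le\frac{4\|e\|}{\sqrt{\lambda a}}+\frac{16B\|e\|^2}{\lambda a\sqrt c}.$$
3. *Let $e=0$ and $\lambda=1$. Run LDA with $\alpha_k=1/(3B^2)$, arbitrary $\tau_k$ and arbitrary $x_0$. Then*
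$$\|x_k-\hat x\|^2\le\nu^{-1}(1-\nu)^k\|x_0-\hat x\|^2,\qquad\nu=\frac1{6B^4}\Big(\frac{ac}{32\,\phi(x_0)}\Big)^2.$$

*Proof.* 1. We have $\nabla g=\frac\omega4\nabla W$, where $\omega=c/g\in(0,1]$. Since $W\ge0$ has a $3B^2$-Lipschitz gradient, $\|\nabla W\|^2\le6B^2W$. Thus $\|\nabla g\|^2\le\frac34B^2c$. The map $\nabla g$ is locally Lipschitz, and almost everywhere

$$g\nabla^2g+\nabla g\nabla g^\top=\tfrac c4\nabla^2W.$$

It is therefore $\frac32B^2$-Lipschitz, and (A2) holds.

Integrating (7) along a ray gives $W(\hat x+h)+\|Ah\|^2\ge\frac a{16}\|h\|^2$. This proves (A3). For $h=x-\hat x$, inequality (7) also gives

$$\langle\nabla\phi(x),h\rangle\ \ge\ \tfrac12\|Ah\|^2-\langle e,Ah\rangle+\frac{\lambda\omega a}{32}\|h\|^2\ \ge\ \frac{\lambda\omega a}{32}\|h\|^2-\tfrac12\|e\|^2.\tag{11}$$

If $e=0$, no point other than $\hat x$ is stationary, and $\hat x$ minimizes both terms of $\phi$.

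2. Since $W\le B^2\|h\|^2$, we have $1/\omega\le1+B\|h\|/\sqrt c$. At a stationary point, (11) gives

$$\|h\|^2\le\frac{16\|e\|^2}{\lambda a}\Big(1+\frac{B\|h\|}{\sqrt c}\Big).$$

Solving this quadratic inequality proves the claim.

3. Since $g\ge c\ge\varepsilon_k$, the smoothing changes $r$ only by a constant. So $v$ in (2) is a gradient step for $\phi$, whose gradient is $3B^2$-Lipschitz. The selection rule gives

$$\phi(x_{k+1})\le\phi(x_k)-\frac{\|\nabla\phi(x_k)\|^2}{6B^2}.$$

In particular, $\omega\ge c/\phi(x_0)$ at every iterate. By (11),

$$\phi(x_k)-\phi(x_{k+1})\ge\nu B^2\|x_k-\hat x\|^2.$$

We also have $0\le\phi(x)-c\le f(x)+W(x)/4\le B^2\|x-\hat x\|^2$. Hence $\phi(x_k)-c$ contracts by the factor $1-\nu$ at each step, and $\nu B^2\|x_k-\hat x\|^2\le\phi(x_k)-c$. These bounds give the result. ∎

### 3.3 Characterization of the Threshold

We next show that cycles obstruct exactness.

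**Lemma 3.3.** *For every closed $\Sigma$, we have $\delta^*(\Sigma)\le\delta_{\rm cyc}(\Sigma)$.*

*Proof.* Take a $\delta$-cycle with vertices $p_0,\dots,p_J=p_0$, targets $y_j$, homotheties $H_j$ and matrices $A_j$. Thus $p_j=H_j(p_{j-1})$, and $h_j=p_{j-1}-y_j$ is a nonzero vector in $\ker A_j$. Suppose that $r$ is exact on $\mathcal A(\delta',B)$, where $\delta'>\delta$ and $B=1+\max_j\|A_j\|$.

For $h$ close to $h_j$ and small $\eta>0$, let $A$ be the matrix obtained by stacking $A_jP_h$ and $\eta P_h$. Then $\ker A=\mathbb Rh$. Moreover $A\in\mathcal A(\delta',B)$, because $A^\top A$ is close to $A_j^\top A_j$.

We claim that $t\mapsto r(y_j+th)$ is nondecreasing for $t>0$. Otherwise, $r(y_j+t_2h)<r(y_j+t_1h)$ for some $0<t_1<t_2$. Form $\phi$ with $b=Ay_j$, and let $E=y_j+t_1h+h^\perp$. Since $A$ is injective on $h^\perp$ and $r$ is continuous and nonnegative,

$$\inf_E\phi/\lambda\ \longrightarrow\ r(y_j+t_1h)\qquad\text{as }\lambda\downarrow0.$$

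For small $\lambda$ we therefore have $\inf_E\phi>\phi(y_j+t_2h)$. By coercivity, $\phi$ attains its minimum over the closed half-space bounded by $E$ that does not contain $y_j$. This minimum is attained in the interior, so it is a stationary point other than $y_j$. This contradiction proves the claim.

Consequently $r(H_j(p))\le r(p)$ for all $p$ near $p_{j-1}$. The composition $H=H_J\circ\dots\circ H_1$ is a contracting homothety centered at $p_0$, and $r\circ H\le r$ on a ball around $p_0$. Iterating $H$ shows that $p_0$ minimizes $r$ on this ball. Since $A_1p_0=A_1y_1$, the point $p_0\ne y_1$ is a local minimizer of (1) for $A=A_1$ and $b=A_1y_1$. This contradicts exactness. ∎

For the converse, we show that a long path with nearly invisible residuals can be closed into a cycle.

**Lemma 3.4.** *Let $\Sigma$ be finite, $\delta<\delta_{\rm cyc}(\Sigma)$, $\mathcal A=\mathcal A(\delta,B)$ and $\rho>0$. There are $\eta,T_0>0$ such that every path of duration $T_0$ in $\operatorname{conv}\Sigma$ with $d(x(t))\ge\rho$ throughout satisfies $\int_0^{T_0}q(h)\,dt\ge\eta^3$.*

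*Proof.* The speed of such a path is at most $\Delta=\operatorname{diam}\Sigma$. Let $\eta\in(0,1)$, and suppose that the integral is less than $\eta^3$.

The times with $q(h)>\eta^2$ have total length less than $\eta$. They form finitely many intervals, because $q(h)$ is nonincreasing on each step. Delete these intervals from the target and restart the path at $x(0)$. By (4), the distance between the old and new paths does not grow on retained intervals. So the new path $\tilde x$ stays within $\Delta\eta$ of the old one at corresponding times.

If $T_0$ is large enough in terms of $\eta$, compactness of $\operatorname{conv}\Sigma$ gives integers $t_1<t_2$ with $\|\tilde x(t_1)-\tilde x(t_2)\|\le\eta$. The flow from $t_1$ to $t_2$ has contraction factor at most $e^{-1}$. Its fixed point is thus within $2\eta$ of $\tilde x(t_1)$.

Starting at this fixed point gives a closed path. Each of its residuals $h'$ is within $(\Delta+2)\eta$ of a vector $h$ with $\|h\|\ge\rho$ and $q(h)\le\eta^2$. For small $\eta$ we therefore have $\|h'\|\ge\rho/2$, and some $A\in\mathcal A$ satisfies

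$$\|A-AP_{h'}\|=\frac{\|Ah'\|}{\|h'\|}\le C\eta,$$

where $C$ depends only on $\Delta$, $B$ and $\rho$.

Fix $\delta'\in(\delta,\delta_{\rm cyc}(\Sigma))$. If $\eta$ was chosen small enough, the matrices $AP_{h'}$ satisfy (3) with $\delta'$. They annihilate the corresponding residuals, so the closed path is a $\delta'$-cycle. This is a contradiction. ∎

**Theorem 3.5.** *If $\Sigma$ is finite, then $\delta^*(\Sigma)=\delta_{\rm cyc}(\Sigma)$. Moreover, $\mathcal A(\delta,B)$ satisfies the gain condition for every $\delta<\delta^*(\Sigma)$ and $B\ge1$.*

*Proof.* By Theorem 3.2 and Lemma 3.3, it suffices to prove (6) for $\delta<\delta_{\rm cyc}(\Sigma)$. Below, $C$ denotes constants that do not depend on the path.

By (5), we can choose $\rho,c_0>0$ with the following property. Whenever $d(x)<\rho$, the nearest image to $x$ is unique, and $q(x-y)\ge c_0$ for every other image $y$. For a path starting in $\Sigma$, divide the times into three sets:

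- $I_1$, where $d(x)<\rho$ and the target is the nearest image;
- $I_2$, where $d(x)<\rho$ and the target is another image;
- $I_3$, where $d(x)\ge\rho$.

The Lipschitz function $U(t)=\frac12\min\{d(x(t)),\rho\}^2$ satisfies $\dot U=-\|h\|^2$ almost everywhere on $I_1$. Elsewhere $\|h\|^2+\dot U\le C$. Since $U(0)=0\le U(T)$,

$$\int_0^T\|h\|^2dt\le C\big(|I_2|+|I_3|\big).$$

Clearly $|I_2|\le c_0^{-1}\int_0^Tq(h)\,dt$.

To bound $|I_3|$, let $I$ be a connected component of $\{t:d(x(t))>\rho/2\}$ that meets $I_3$. On $I$, the distance $d(x)$ rises from $\rho/2$ to $\rho$. It decreases on $I_1$ and has speed at most $\Delta=\operatorname{diam}\Sigma$. Thus $|I\cap I_2|\ge\rho/(2\Delta)$, and

$$\int_Iq(h)\,dt\ge\frac{c_0\rho}{2\Delta}.$$

Apply Lemma 3.4, with $\rho/2$, to consecutive subintervals of $I$. Together with the last bound, this gives

$$|I|\le T_0\Big(1+\eta^{-3}\int_Iq(h)\,dt\Big)\le C\int_Iq(h)\,dt.$$

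Summing over the components bounds $|I_3|$ and proves (6). ∎

## 4 Thresholds for Image Models

### 4.1 Arbitrary sets and finite training sets

Consider a path whose targets are among the distinct images $x^{(1)},\dots,x^{(N)}$. Suppose that $x(0)=\sum_iw_i(0)x^{(i)}$ for a probability vector $w(0)$, and let

$$\dot w_i=\mathbf 1\{y=x^{(i)}\}-w_i.$$

Then $w(t)$ remains a probability vector and $x=\sum_iw_ix^{(i)}$. Write $w_y$ for the weight of the current target. For a fixed matrix $A$, define

$$V_A=\tfrac12\sum_{i,j}w_iw_j\|A(x^{(i)}-x^{(j)})\|^2,\qquad D_A=\sum_iw_i\|A(x^{(i)}-y)\|^2.$$

We omit the subscript when $A$ is the identity.

**Lemma 4.1.** *We have*

$$D_A=V_A+\|Ah\|^2,\qquad\dot V_A=D_A-2V_A=\|Ah\|^2-V_A.\tag{12}$$

*If $A$ satisfies (3), then*

$$\|Ah\|^2\ge(1-\delta+2\delta w_y)D-(1+\delta)V.\tag{13}$$

*Proof.* The first identity is the bias–variance decomposition, and the second follows by differentiating $V_A$. For (13), write

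$$\|Ah\|^2=(1-w_y)D_A-(V_A-w_yD_A).$$

The last bracket is the sum defining $V_A$ with all terms involving the target removed. So both $(1-w_y)D_A$ and this bracket are nonnegative combinations of terms $\|Av\|^2$ with $v\in\Sigma-\Sigma$. Apply the lower bound in (3) to the first and the upper bound to the second. ∎

To construct cycles, we use the largest squared cosine between a direction and a difference of images:

$$\theta(h)=\sup_{0\ne v\in\Sigma-\Sigma}\frac{\langle h,v\rangle^2}{\|h\|^2\|v\|^2}.$$

This function is continuous for $h\ne0$. The matrix $\sqrt{1+\delta}\,P_h$ satisfies (3) whenever $\delta\ge\theta(h)/(2-\theta(h))$.

**Lemma 4.2.** *Let $y_1,\dots,y_J\in\Sigma$ all differ from their mean $\bar y$, and put $\theta=\max_j\theta(\bar y-y_j)$. If $\theta/(2-\theta)<\delta<1$, there is a $\delta$-cycle with targets $y_1,\dots,y_J$ and matrices $A_j=\sqrt{1+\delta}\,P_{h_j}$, where $h_j$ is the initial residual of step $j$.*

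*Proof.* Take the closed path that uses each target for time $\tau$. Integrating $\dot x=y-x$ over the period shows that the time average of $x$ is $\bar y$. The diameter of the path is $O(\tau)$, so $h_j\to\bar y-y_j$ as $\tau\downarrow0$. The claim follows from the continuity of $\theta(\cdot)$. ∎

**Theorem 4.3.** *For every closed $\Sigma$, the following statements hold.*

1. *If one matrix $A$ satisfies the lower bound in (3) with $\delta\in[0,1)$, then $\{A\}$ satisfies (6) with $a=(1-\delta)/2$.*
2. *If $\delta<1/3$, then $\mathcal A(\delta,B)$ satisfies (6) with $a=1-3\delta$. Hence $\delta^*(\Sigma)\ge1/3$.*
3. *If $\Sigma$ has $N\ge3$ elements, then*
$$\delta^*(\Sigma)\ge\frac N{3N-4}.$$
*Equality holds for the standard basis of $\mathbb R^N$. In particular, the constant $1/3$ cannot be increased.*

*Proof.* For a path with $x(0)\in\Sigma$, include $x(0)$ among the $x^{(i)}$ and put all the initial weight on it. Then $V_A(0)=0\le V_A(T)$, and (12) gives

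$$\int_0^TV_A\,dt\le\int_0^T\|Ah\|^2dt\qquad\text{for every fixed }A.\tag{14}$$

1. We have $(1-\delta)\|h\|^2\le(1-\delta)D\le D_A=V_A+\|Ah\|^2$. Integrate and use (14).

2. Inequalities (12) and (13) give $q(h)\ge(1-\delta)\|h\|^2-2\delta V$. Integrate and use (14) for the identity matrix. Theorem 3.2 then gives the bound on $\delta^*$.

3. Consider a $\delta$-cycle with $N'\le N$ distinct targets. Since its residual is nonzero, $N'\ge2$. Take the periodic solution $w$ of the weight equations on these targets. All its entries are positive, so $V>0$. By uniqueness of closed paths, $\sum_iw_ix^{(i)}$ is the given cycle. We have

$$\frac d{dt}\log V=\frac DV-2,\qquad\frac d{dt}\sum_{i=1}^{N'}\log w_i=\frac1{w_y}-N'.$$

Over one period, $D/V$ therefore has average $2$, and $1/w_y$ has average $N'$.

At each time, some matrix satisfying (3) annihilates $h$. Thus (13) gives

$$\frac DV\le\Psi(1/w_y),\qquad\Psi(\zeta)=\frac{(1+\delta)\zeta}{(1-\delta)\zeta+2\delta}.$$

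The function $\Psi$ is concave and nondecreasing on $(0,\infty)$. Jensen's inequality gives $2\le\Psi(N')\le\Psi(N)$, which rearranges to $\delta\ge N/(3N-4)$. The lower bound now follows from Theorem 3.5.

For the standard basis $y_1,\dots,y_N$, we have $\|\bar y-y_j\|^2=(N-1)/N$. The inner product of $\bar y-y_j$ with a difference of two distinct basis vectors is $\pm1$ if one of them is $y_j$, and $0$ otherwise. So $\theta=N/(2N-2)$ and $\theta/(2-\theta)=N/(3N-4)$. Lemmas 4.2 and 3.3 give the matching upper bound. ∎

**Remarks.** Convex regularizers admit no positive universal constant. Let $\Sigma=\{0,1\}^n$, let $r$ be convex, and let $\hat x$ maximize $r$ on $\Sigma$. Choose $h_i=\pm i^{-1/2}$ with signs such that $\hat x+h\in[0,1]^n$. Then $r(\hat x+h)\le r(\hat x)$. Since $|\langle h,v\rangle|\le2\|v\|$ for $v\in\{0,\pm1\}^n$, we have $\theta(h)\le4/\log n$. So $\hat x$ fails to be the unique minimizer for a matrix $\sqrt{1+\delta}\,P_h$ with $\delta=O(1/\log n)$, even if $Ax=b$ is imposed as a constraint.

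### 4.2 Sparse vectors and low-rank matrices

Let $\Sigma_s$ be the set of $s$-sparse vectors. In this case (3) is the usual RIP of order $2s$. We use the theorem of Cai and Zhang [5] in its equivalent null space form: if (3) holds on $\Sigma_s$ with $\delta<1/\sqrt2$, then

$$\|h_S\|_1<\|h_{S^c}\|_1\qquad\text{for all }0\ne h\in\ker A\text{ and }|S|\le s.\tag{15}$$

The penalty $\lambda\|x\|_1$ is biased and hence not exact, so the lower bound below also needs an argument.

**Theorem 4.4.** *If $n\ge4s$, then*

$$\frac1{\sqrt2}\le\delta^*(\Sigma_s)\le\frac1{\sqrt2}+\frac1{90s^2}.$$

*The gain condition holds on $\mathcal A(\delta,B)$ for every $\delta<1/\sqrt2$. The upper bound also holds for the $n\times n$ matrices of rank at most $s$, with the Frobenius norm.*

*Proof.* *Upper bound.* Let $L$ be the integer nearest to $(1+\sqrt2)s$, and put $t=L/s$. Then $t\ge2$ and $s+L\le4s$. On the first $s+L$ coordinates, let the $y_j$ be the cyclic shifts of a block of $s$ ones followed by $L$ zeros.

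Up to a common factor, $y_j-\bar y$ has $s$ entries equal to $L$ and $L$ entries equal to $-s$. Keeping its $2s$ largest entries in absolute value gives $\theta=(t^2+1)/(t^2+t)$. Therefore

$$\frac\theta{2-\theta}=\frac{t^2+1}{t^2+2t-1}=\frac1{\sqrt2}+\frac{(1-1/\sqrt2)(t-1-\sqrt2)^2}{t^2+2t-1}\le\frac1{\sqrt2}+\frac{1-1/\sqrt2}{28s^2}.$$

The last term is smaller than $1/(90s^2)$, so Lemmas 4.2 and 3.3 apply. For low-rank matrices, place the same vectors on the diagonal. The Eckart–Young theorem gives the same value of $\theta$.

*Lower bound.* Let $\delta<1/\sqrt2$. The Gram matrices of $\mathcal A(\delta,B)$ form a compact set, so the infimum defining $q$ is attained. Thus (15) holds at every nonzero $h$ with $q(h)=0$. By compactness of the unit sphere, there are $c_0,C_0>0$ such that

$$\|h_{S^c}\|_1-\|h_S\|_1\ge c_0\|h\|-C_0\sqrt{q(h)}\qquad(h\in\mathbb R^n,\ |S|\le s).\tag{16}$$

Put $\Gamma=4B+5$ and

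$$G(x)=\min_{|K|\le s}\Gamma^{|K|}\|x_{K^c}\|_1.$$

This function has a finite Lipschitz constant $C_1$, vanishes on $\Sigma_s$, and satisfies $G\ge d$. We claim that, for some constant $C_2$, along every path and for almost every time,

$$\frac d{dt}G(x)\le-c_0\|h\|+C_2\sqrt{q(h)}.\tag{17}$$

Let $K$ attain the minimum at the current point, and let $S$ be the support of the target.

If $K\subset S$, the magnitudes of the coordinates outside $S$ decrease at rates $|h_i|$. Those in $S\setminus K$ increase at rates at most $|h_i|$. The derivative of $G$ is therefore at most $-\Gamma^{|K|}(\|h_{S^c}\|_1-\|h_S\|_1)$, and (16) gives (17).

Otherwise, choose $i\in K\setminus S$. Comparing $K$ with $K\setminus\{i\}$ gives

$$(\Gamma-1)\,d(x)\le(\Gamma-1)\|x_{K^c}\|_1\le|x_i|\le\|h\|.$$

Since $\sqrt{1-\delta}>1/2$, inequality (5) yields $\sqrt{q(h)}\ge\|h\|/4$. The derivative of $G$ is at most $C_1\|h\|$, so (17) holds in this case too.

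Now let $x(0)\in\Sigma_s$. Multiply (17) by $G(x)$, use $G(x)\le C_1\|h\|$, and integrate. Since $G(x(0))=0$, we obtain

$$\frac{c_0}{C_1}\int_0^TG(x)^2dt\le C_2\int_0^TG(x)\sqrt{q(h)}\,dt.$$

By the Cauchy–Schwarz inequality, $\int G(x)^2dt$ is at most a constant times $\int q(h)\,dt$. Together with (5) and $d\le G$, this proves (6). Theorem 3.2 completes the proof. ∎

### 4.3 Arbitrary regularizers with a fixed weight

Finally, we show that the upper bounds in Theorems 4.3 and 4.4 do not depend on the form of $r$, on the range of weights, or on the notion of stationarity. The matrices are chosen before the regularizer.

**Theorem 4.5.** *Let $y_j$ and $A_j$ be as in Lemma 4.2. Let $r:\mathbb R^n\to[0,\infty)$ be lower semicontinuous, and suppose that the functions*

$$\phi_j(x)=\tfrac12\|A_j(x-y_j)\|^2+r(x),\qquad j=1,\dots,J,$$

*are coercive. Then some $\phi_j$ has a local minimizer other than $y_j$.*

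*Proof.* Suppose not. Put $\beta=1+\delta$ and

$$M(p)=\min_x\big\{r(x)+\tfrac\beta2\|x-p\|^2\big\}.$$

Fix $j$, let $h=h_j/\|h_j\|$, and define

$$F(t)=\min\{\phi_j(x):\langle x-y_j,h\rangle=t\}.$$

The sublevel sets of $F$ are compact. Every local minimizer of $F$ lifts to a local minimizer of $\phi_j$, so $F$ has none other than $0$.

If $F(t_2)\le F(t_1)$ for some $0\le t_1<t_2$, then $F$ attains its minimum on $[t_1,\infty)$ at an interior point, which is impossible. The same argument applies to negative arguments. So $F$ is strictly increasing in $|t|$ on each half-line.

Since $A_j=\sqrt\beta P_h$, the Pythagorean theorem gives

$$M(y_j+\sigma h)=\min_t\big\{F(t)+\tfrac\beta2(t-\sigma)^2\big\}.$$

Let $\sigma>0$, let $t$ attain this minimum, and replace $(t,\sigma)$ by $(\gamma t,\gamma\sigma)$ with $0<\gamma<1$. Neither term increases. The first decreases strictly if $t\ne0$, and the second decreases strictly if $t=0$. Hence $M(y_j+\gamma\sigma h)<M(y_j+\sigma h)$.

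The single function $M$ therefore decreases strictly along every side of the cycle. This is impossible for a closed path. ∎

**Remarks.** Each $P_{h_j}$ can be replaced by an $(n-1)\times n$ matrix with orthonormal rows without changing the objective. For $\Sigma_s$, the indicator vectors of three disjoint blocks of length $s$ give $\theta=5/6$. So for every $\delta\in(5/7,1)$, three fixed images and three fixed matrices already defeat every regularizer in Theorem 4.5. Here $5/7\approx0.714$, whereas $1/\sqrt2\approx0.707$.

## 5 Conclusion

We determined how large an RIP constant one regularizer can tolerate if stationarity is to imply recovery. For finite sets the threshold is the cycle constant. Its worst value is $N/(3N-4)$ for $N$ images, and its infimum over closed sets is $1/3$. For sparse vectors it is asymptotically the $l_1$ constant. Nonconvexity thus gives a universal guarantee that convex regularizers cannot provide, but gives no asymptotic gain for sparsity.

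These thresholds concern the worst admissible matrix, and they do not limit performance on a typical random one. Our feature map satisfies the assumptions of LDA, but we do not bound the size of a network that represents it or the cost of training. We leave open the behavior at the thresholds themselves, the gap of at most $1/(90s^2)$ in Theorem 4.4, and whether $\delta^*=\delta_{\rm cyc}$ for infinite sets.

## References

[1] S. N. Afriat. The construction of utility functions from expenditure data. *Int. Econ. Rev.*, 8, 1967.

[2] T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 57, 2011.

[3] A. Böhm and S. J. Wright. Variable smoothing for weakly convex composite functions. *J. Optim. Theory Appl.*, 188, 2021.

[4] A. Bourrier, M. E. Davies, T. Peleg, P. Pérez, and R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Trans. Inf. Theory*, 60, 2014.

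[5] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 60, 2014.

[6] M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283.

[7] Y. Chen, H. Liu, X. Ye, and Q. Zhang. Learnable descent algorithm for nonsmooth nonconvex image reconstruction. arXiv:2007.11245.

[8] C. Conley. *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[9] M. E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inf. Theory*, 55, 2009.

[10] R. Garg and R. Khandekar. Gradient descent with sparsification: an iterative algorithm for sparse recovery with restricted isometry property. In *ICML*, 2009.

[11] P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. arXiv:1412.5632.

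[12] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[13] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17, 1966.

[14] Y. Traonmilin, J.-F. Aujol, and A. Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607.

[15] Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

[16] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Ration. Mech. Anal.*, 45, 1972.

[17] R. Y. Zhang, S. Sojoudi, and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *J. Mach. Learn. Res.*, 20, 2019.
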